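# Sharp Sample Thresholds for Index Tracking and Constrained $l_0$ Problems with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine, with the exact leading constant, how many observations a sparse portfolio needs in order to track an index out of sample. The observations of $n$ asset returns and the index return are independent centered Gaussian vectors with a common unknown covariance matrix, on which no condition is imposed. The goal is to come within a fixed factor $\rho>1$ of the error of the best $s$-asset portfolio while holding at most $ps$ assets, where $p$ is a fixed positive integer. As $n/s\to\infty$, the worst-case sample size has a sharp threshold at
$$\frac{2s\log(n/s)}{\log\rho-(1-1/\rho)/p}.$$
Above it, a method that averages $p$ draws from exponential weights succeeds. The method enumerates the supports of size $s$. Below it, every method fails, even if the index is the equally weighted average of the assets. The same threshold holds with box constraints only and for unconstrained sparse regression. We also show that solving the standard index tracking model exactly attains the threshold for $p=1$, but needs more than $p$ times the threshold for $p\ge2$.

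**Keywords** $l_0$ constraints, index tracking, out-of-sample error, phase transition, exponential weights

**MSC(2020)** 90C26, 62J05, 62C20, 91G10

## 1 Introduction

Sparse least squares models are used whenever a response has to be reproduced from a few of many available variables, as in compressed sensing, variable selection and index tracking. In this paper, we study the statistical accuracy that can be reached for the problem
$$\min\ \tfrac1T\|Y-Ax\|^2\quad\text{s.t.}\quad x\in C,\ \ \|x\|_0\le s. \tag{1.1}$$
Row $t$ of $A\in\mathbb R^{T\times n}$ is the vector $r_t$ of asset returns in period $t$, and entry $t$ of $Y$ is the index return $y_t$. The set $C$ is a polyhedron containing every vector with $s$ entries equal to $1/s$ and the others zero. The main example is the index tracking constraint
$$C=\Big\{x:\ \sum_i x_i=1,\ 0\le x_i\le u\Big\},\qquad u\ge1/s. \tag{1.2}$$
The box $[0,u]^n$ and the whole space $\mathbb R^n$ are also covered.

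Zhao, Xu and Li [1] developed adaptive projected gradient thresholding (APGT) methods for (1.1) with box and equality constraints. Their theory concerns convergence and signal recovery, whereas their portfolios are judged out of sample. On their 30 small instances, an evolutionary solver has a smaller in-sample error than APGT in 29 cases and a larger out-of-sample error in 27. On their Russell 2000 data, raising the number of assets from 80 to 200 hardly changes the out-of-sample error of APGT. These experiments raise three questions. How long a history is needed for a given out-of-sample accuracy? What are additional assets worth? Is the in-sample optimum the right target?

The related work falls into three groups. The first gives optimization guarantees for fixed data. Foucart [2] analyzed hard thresholding pursuit, and Kyrillidis et al. [3] and Xu, Lu and Xu [4] treated simplex constraints. Axiotis and Sviridenko [5] and de Vazelhes, Yuan and Gu [6] obtained global guarantees by enlarging the support according to a restricted condition number. Lin, Mirrokni and Woodruff [7] proved a conditional computational lower bound on this enlargement.

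The second group is the theory of aggregation. Tsybakov [8], Lounici [9] and Wang et al. [10] studied the optimal rates for competing with the best element, or the best sparse combination, of a dictionary. Selecting one element is suboptimal [11], while mixing two elements suffices to compete with the best single one [12–14]. These results determine the excess error up to constant factors. They do not determine the attainable error ratio when $T$ is of order $s\log(n/s)$.

The third group gives sharp thresholds for particular distributions. Reeves, Xu and Zadik [15] found the threshold $2s\log(n/s)/\log(1+\mathrm{SNR})$ for a binary $s$-sparse signal in a correctly specified linear model with independent Gaussian regressors. They assumed that $s$ is small compared with $\sqrt n$ and that the signal-to-noise ratio SNR is large. Thresholds for spiked models were obtained in [16, 17]. Asset returns, however, are strongly correlated, and an index is not a sparse portfolio plus independent noise.

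Motivated by the experiments in [1], we answer the three questions in the worst case over all centered Gaussian distributions, with independent observations and $n/s\to\infty$. For $\rho>1$ and $\alpha\in[1,\infty]$, put
$$I_\alpha(\rho)=\log\rho-\frac{1-1/\rho}{\alpha},\qquad T^*_\alpha(\rho)=\frac{2s\log(n/s)}{I_\alpha(\rho)}. \tag{1.3}$$
For fixed $\rho$ and a fixed integer $p\ge1$, we prove that $T_p^*(\rho)$ is the sharp threshold for coming within a factor $\rho$ of the best $s$-asset portfolio with $K=ps$ assets. If $K/s\to\infty$, the threshold is $T^*_\infty(\rho)$. This is the formula of [15] with $\rho=1+\mathrm{SNR}$, so arbitrary correlation and misspecification cost nothing to first order. To our knowledge, these thresholds are new for unrestricted covariance matrices even when $s=1$. For non-integer ratios $K/s$, our two bounds leave a gap.

We also find the threshold of the exact in-sample optimum under (1.2) with $K$ assets, assuming $n/K\to\infty$ and $T/K\to\infty$. It is $2K\log(n/K)/I_1(\rho)$. Thus additional assets increase the worst-case data requirement of the standard model, although they decrease that of an optimal method. All these results concern sample size, and we do not claim polynomial running time.

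Section 1.1 fixes the notation. Section 2 presents the method and proves the upper bound. Section 3 proves the matching lower bound. Section 4 treats the standard index tracking model, and Section 5 concludes.

### 1.1 Notations

The norm $\|\cdot\|$ is Euclidean, and logarithms are natural. Let $\Omega_k=\{x\in C:\|x\|_0\le k\}$. The pairs $(r_t,y_t)$, $t\le T$, are independent copies of $(r,y)$, whose law $P$ is centered Gaussian on $\mathbb R^{n+1}$ and may be degenerate. Define the in-sample error, the out-of-sample error and the benchmark by
$$F_T(x)=\tfrac1T\|Y-Ax\|^2,\qquad F(x)=\mathbb E\,(y-\langle r,x\rangle)^2,\qquad F^*=\min_{x\in\Omega_s}F(x).$$

A *rule* is a possibly randomized function $\hat x$ of the data. All limits are taken along a sequence of problems with $n/s\to\infty$, where $s$ may be fixed or may grow. A sequence of rules *attains ratio $\rho$* if
$$\sup_P\ \mathbb P\{F(\hat x)>\rho F^*\}\to0,$$
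and it *fails at ratio $\rho$* if this supremum tends to $1$. "With high probability" means with probability tending to one, uniformly over the laws considered. The function $I_\alpha$ is continuous and strictly increasing on $[1,\infty)$, and $I_\alpha(1)=0$.

We use three standard facts.

**(G1)** For $d\le m$, all singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [21].

**(G2)** A $1$-Lipschitz function of a standard Gaussian vector lies within $t$ of its mean with probability at least $1-2e^{-t^2/2}$ [22].

**(G3)** For fixed $\rho>1$, $\ \mathbb P\{\chi^2_m\le m/\rho\}=\exp(-mI_1(\rho)/2+o(m))$. This is Cramér's theorem.

## 2 An upper bound for constrained $l_0$ problems

In this section, $p$ is a fixed positive integer. We construct a rule with values in $\Omega_{ps}$.

### 2.1 Algorithm

The method puts exponential weights on the supports of size $s$ and updates them one observation at a time. Its analysis rests on an alternative. Either an average of $p$ draws from the current weights has a fair chance of being accurate, or the logarithm of the weight of the best support grows at rate about $I_p(\rho)/2$. The second case cannot last long, because a weight cannot exceed one.

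**Exponential weights averaging algorithm (EWA-$p$).**
Let $m_0=\lceil\sqrt{sT}\,\rceil$ and $m_1=T-2m_0-1$. Split the observations into four parts of sizes $m_0,\ 1,\ m_1,\ m_0$.

1) For each index set $S$ of size $s$, minimize the squared error on the first part over $\{x\in C:\mathrm{Supp}(x)\subset S\}$. Let $x_S$ be the minimizer of least norm.

2) Let $W=\min_S(y-\langle r,x_S\rangle)^2$, evaluated at the single observation of the second part. If $W=0$, return a minimizing $x_S$.

3) Number the third part $1,\dots,m_1$. For every $\beta=e^{j/T}/W$ with $j\in\mathbb Z$, $|j|\le T^3$, and every $t=0,\dots,m_1-1$, form the probability distribution
$$\nu_{\beta,t}(S)\ \propto\ \exp\Big(-\frac\beta2\sum_{i\le t}(y_i-\langle r_i,x_S\rangle)^2\Big).$$
Repeat $T$ times: draw $S_1,\dots,S_p$ independently from $\nu_{\beta,t}$, and add $(x_{S_1}+\dots+x_{S_p})/p$ to a list.

4) Return the member of the list with the smallest squared error on the fourth part.

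**Remarks**

(i) The output lies in $\Omega_{ps}$ because $C$ is convex. The algorithm uses neither $\rho$ nor any knowledge of the covariance matrix.

(ii) Step 1 solves $\binom ns$ convex quadratic programs, whatever the value of $p$.

(iii) Exponential weights and the telescoping of their normalizing constants are classical [11, 18]. Saad and Blanchard [19] used the midpoint of two draws from such weights in sequential prediction. Lemma 2.2 combines a perceptron-type recursion with Maurey's sampling argument [20]. The exact constant comes from pairing it with the change of measure in Lemma 2.3.

### 2.2 Out-of-sample analysis

We first state the alternative for a distribution of vectors. Fix $V>0$ and $\delta\in(0,1)$.

**Definition 2.1.** A finitely supported distribution $\nu$ on a Euclidean space is *rich* if, for every unit vector $g$,
$$\nu\{a:\ \|a\|^2+(p-1)\langle a,g\rangle^2<pV\}>\delta. \tag{2.1}$$

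**Lemma 2.2.** *Let $\nu$ be rich, and let $k>p$ be an integer. With probability at least $\delta^k/k^p$, the average of $p$ independent draws from $\nu$ has squared norm at most $V(1+\sqrt{p/k})^2$.*

*Proof.* By scaling, assume $V=1$. Draw $a_1,\dots,a_k$ independently, and put $b_j=a_1+\dots+a_j$ and $b_0=0$. Let $g_j=b_{j-1}/\|b_{j-1}\|$, or a fixed unit vector if $b_{j-1}=0$. Put $c_j=|\langle a_j,g_j\rangle|$. Since $g_j$ depends only on earlier draws, (2.1) shows that with probability at least $\delta^k$,
$$\|a_j\|^2+(p-1)c_j^2<p,\qquad j=1,\dots,k. \tag{2.2}$$

Assume (2.2). Then $\|b_j\|^2\le(\|b_{j-1}\|+c_j)^2+p$, and induction gives
$$\|b_j\|\le c_1+\dots+c_j+\sqrt{jp}.$$
Put $\bar a=b_k/k$, $\bar c=(k^{-1}\sum_j c_j^2)^{1/2}$ and $Q=k^{-1}\sum_j\|a_j\|^2$. We have
$$\|\bar a\|\le\bar c+\sqrt{p/k},\qquad Q+(p-1)\bar c^{\,2}\le p.$$
For a uniformly random subset $J\subset\{1,\dots,k\}$ of size $p$,
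$$\mathbb E_J\Big\|\frac1p\sum_{j\in J}a_j\Big\|^2=\|\bar a\|^2+\frac{k-p}{k-1}\cdot\frac{Q-\|\bar a\|^2}{p}\le\frac{Q+(p-1)\|\bar a\|^2}{p}\le\big(1+\sqrt{p/k}\big)^2.$$
The last step is the triangle inequality in $\mathbb R^2$.

Thus, with probability at least $\delta^k$, one of the at most $k^p$ subsets has an average satisfying the required bound. Each subset consists of $p$ independent draws, so a union bound completes the proof. □

**Lemma 2.3.** *Suppose that (2.1) fails for the unit vector $g$, and that $\beta V\ge\lambda>0$. For a standard Gaussian vector $w$, put*
$$Z=\int e^{-\beta\langle a,w\rangle^2/2}\,d\nu(a),\qquad \Lambda=p^{-1/2}\,e^{(1-1/p)\langle g,w\rangle^2/2}.$$
*Then $\mathbb E[Z\Lambda]\le(1+p\lambda)^{-1/2}+\delta$.*

*Proof.* The variable $\Lambda$ is the density of $N(0,\mathrm{Id}+(p-1)gg^\top)$ with respect to $N(0,\mathrm{Id})$. Under the former law, $\langle a,w\rangle$ has variance $\|a\|^2+(p-1)\langle a,g\rangle^2$. Hence
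$$\mathbb E[Z\Lambda]=\int\Big(1+\beta\big(\|a\|^2+(p-1)\langle a,g\rangle^2\big)\Big)^{-1/2}d\nu(a).$$
The integrand is at most $1$ everywhere. Outside a set of measure at most $\delta$, it is at most $(1+p\lambda)^{-1/2}$. □

We can now prove the upper bound.

**Theorem 2.4.** *Fix $\rho>1$ and an integer $p\ge1$. In the Gaussian model of Section 1.1, suppose that $n/s\to\infty$ and $\liminf T/T_p^*(\rho)>1$. Then EWA-$p$ attains ratio $\rho$.*

*Proof.* Let $N=\binom ns$, so that $\log N\le(1+o(1))s\log(n/s)$. The hypothesis gives $s=o(T)$. Therefore $m_0/s\to\infty$ and $m_1/T\to1$. Choose constants $\rho'\in(1,\rho)$ and $\eta>0$ such that eventually
$$\frac{2\log N}{m_1}\le I_p(\rho')-2\eta. \tag{2.3}$$
Put $\lambda=\rho'-1/p$. Choose $\delta\in(0,1)$ so small that $\kappa=(1+p\lambda)^{-1/2}+\delta$ satisfies
$$2\log\kappa\le-\log(p\rho')+\eta. \tag{2.4}$$
Finally, fix an integer $k>p$ with $\rho'(1+\sqrt{p/k})^2<\rho$.

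(1) *Fitting.* Let $S^*$ be a set of size $s$ containing the support of a minimizer of $F$ on $\Omega_s$. The residuals $y-\langle r,x\rangle$ with $\mathrm{Supp}(x)\subset S^*$ lie in a space of Gaussian variables of dimension at most $s+1$. Apply (G1) with $t=m_0^{1/4}$. With high probability, the mean square on the first part is $1+o(1)$ times the variance, uniformly on this space. Consequently,
$$F^\circ:=\min_SF(x_S)\le F(x_{S^*})\le(1+o(1))F^*. \tag{2.5}$$

(2) *Scale.* Condition on the first part. If $F^\circ=0$, then almost surely $W=0$ and Step 2 returns a vector with $F=0$. Assume therefore that $F^\circ>0$, and put $V=\rho'F^\circ$.

A standard normal variable lies in $[-\varepsilon,\varepsilon]$ with probability at most $\varepsilon$. A union bound and Markov's inequality give
$$F^\circ/(NT)^2\le W\le TF^\circ$$
with probability at least $1-2/T$. Since $\log N=O(T)$, the grid in Step 3 then contains, for large $T$, a value $\beta$ with
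$$\lambda\le\beta V\le\lambda e^{1/T}.$$
Condition also on the second part, fix this $\beta$, and write $\nu_t=\nu_{\beta,t}$.

(3) *Some $\nu_t$ is rich.* Represent the observations of the third part as a fixed linear image of independent standard Gaussian vectors $w_1,\dots,w_{m_1}$. Then
$$y_i-\langle r_i,x_S\rangle=\langle a_S,w_i\rangle,\qquad F(x_S)=\|a_S\|^2,$$
for fixed vectors $a_S$. Regard $\nu_t$ as a distribution on these vectors. It depends only on $w_1,\dots,w_t$.

Let $B_t$ be the event that $\nu_t$ is not rich. On $B_t$, let $g_t$ be a unit vector violating (2.1). Otherwise let $g_t$ be a fixed unit vector. This choice can be made measurably, because only finitely many subsets of $\{a_S\}$ occur in (2.1). Define $Z_t$ and $\Lambda_t$ as in Lemma 2.3 from $\nu_t$, $g_t$ and $w_{t+1}$. Successive conditioning gives
$$\mathbb E\prod_{t<m_1}\mathbf 1_{B_t}Z_t\Lambda_t\le\kappa^{m_1}.$$
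Hence, outside an event of probability at most $1/T$, the occurrence of all the $B_t$ implies
$$\sum_t\log Z_t+\sum_t\log\Lambda_t\le m_1\log\kappa+\log T. \tag{2.6}$$

The product of the $Z_t$ telescopes. If $S^\circ$ attains $F^\circ$, then
$$\prod_tZ_t=\frac1N\sum_S\exp\Big(-\frac\beta2\sum_{i\le m_1}\langle a_S,w_i\rangle^2\Big)\ge\frac1N\exp\Big(-\frac\beta2\sum_{i\le m_1}\langle a_{S^\circ},w_i\rangle^2\Big).$$
The last sum has the law of $F^\circ\chi^2_{m_1}$. Since $g_t$ depends only on the past, $\sum_t\langle g_t,w_{t+1}\rangle^2$ has the law of $\chi^2_{m_1}$. Thus, with high probability,
$$\frac2{m_1}\sum_t\log Z_t\ge-\frac{2\log N}{m_1}-\frac\lambda{\rho'}-o(1),\qquad \frac2{m_1}\sum_t\log\Lambda_t\ge1-\frac1p-\log p-o(1).$$
Together with (2.4), inequality (2.6) would now give
$$\frac{2\log N}{m_1}\ge\log\rho'+1-\frac1p-\frac\lambda{\rho'}-\eta-o(1)=I_p(\rho')-\eta-o(1).$$
This contradicts (2.3). So, with high probability, some $\nu_t$ is rich.

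(4) *Selection.* The error of $(x_{S_1}+\dots+x_{S_p})/p$ is $\|(a_{S_1}+\dots+a_{S_p})/p\|^2$. For a rich $\nu_t$, each of the $T$ repetitions in Step 3 meets the bound of Lemma 2.2 with probability at least the constant $\delta^k/k^p$. With high probability, the list therefore contains a vector $z$ with
$$F(z)\le\rho'(1+\sqrt{p/k})^2F^\circ.$$

The list has at most $3T^5$ members and is independent of the fourth part. Apply (G1) with $d=1$ and $t=m_0^{1/4}\ge T^{1/8}$, followed by a union bound. With high probability, the mean squared error of every member on the fourth part is $1+o(1)$ times its true error. Hence $F(\hat x)\le(1+o(1))F(z)$. By (2.5) and the choice of $k$, this is eventually at most $\rho F^*$. □

## 3 A matching lower bound

In this section, we show that Theorem 2.4 cannot be improved. The lower bound holds even for rules that ignore the constraint $x\in C$ and obey only the cardinality limit.

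### 3.1 A family of hard markets

Fix $\rho'>1$ and $\alpha\in[1,\infty]$, and put
$$\theta=\frac1\alpha,\qquad \sigma^2=\frac1{\rho'},\qquad v=\frac{\rho'-1}{\rho'-\theta},\qquad \mu=1-\theta v,\qquad b=\sqrt{(1-\sigma^2)(1-\theta)}.$$
Then $\mu=\rho'(1-\theta)/(\rho'-\theta)\ge0$ and $b\le1$. Direct calculation gives
$$b\sqrt v=(1-\sigma^2)\sqrt\mu,\qquad \sigma^2\mu+v=1,\qquad b^2+I_1(\rho')=I_\alpha(\rho'). \tag{3.1}$$

Let $q=\lfloor n/(2s)\rfloor$, and divide the first $sq$ assets into $s$ blocks of size $q$. A *transversal* is a set containing one asset from each block. For a transversal $S$, let $\phi_S\in\mathbb R^{sq}$ be its indicator vector divided by $\sqrt s$.

Define the law $P_S$ as follows. Take independent $y\sim N(0,n)$ and $f\sim N(0,1)$. Given these, draw
$$\zeta\sim N\big(bf\phi_S,\ \Sigma_S\big),\qquad \Sigma_S=\mathrm{Id}-(1-\sigma^2)\phi_S\phi_S^\top,$$
and put
$$r_i=y-\sqrt\mu\,f+\sqrt{sv}\,\zeta_i\quad(i\le sq),\qquad r_i=0\quad(i>sq).$$
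This law is centered Gaussian. The assets of $S$ partly hedge the common factor $f$, and they also partly hedge one another.

For $x\in\mathbb R^n$, let $\bar x$ consist of its first $sq$ entries. Put $\gamma_S(x)=|\langle\bar x,\phi_S\rangle|/\|\bar x\|$, with $\gamma_S(x)=0$ if $\bar x=0$.

**Lemma 3.1.** *Under $P_S$, we have $F^*\le1/\rho'$. Moreover, every $x\in\mathbb R^n$ with $\|x\|_0\le\alpha s$ satisfies*
$$F(x)\ge(1-2\gamma_S(x))\,\frac n{n+1}.$$

*Proof.* Let $B$ be the sum of the entries of $\bar x$. Then
$$F(x)=n(1-B)^2+\big(B\sqrt\mu-b\sqrt{sv}\,\langle\bar x,\phi_S\rangle\big)^2+sv\big(\|\bar x\|^2-(1-\sigma^2)\langle\bar x,\phi_S\rangle^2\big).$$
The equally weighted portfolio on $S$ belongs to $\Omega_s$. By (3.1), its error is
$$(\sqrt\mu-b\sqrt v)^2+\sigma^2v=\sigma^4\mu+\sigma^2v=\sigma^2.$$

For the second claim, we may assume $\gamma=\gamma_S(x)\le1/2$. Put $D=\sqrt{sv}\,\|\bar x\|$. The Cauchy–Schwarz inequality gives $D^2\ge\theta vB^2$. The last two terms of $F(x)$ sum to at least
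$$\mu B^2-2\gamma\sqrt\mu\,|B|D+(1-\gamma^2)D^2\ge(1-2\gamma)(\mu B^2+D^2)\ge(1-2\gamma)B^2.$$
Finally, $n(1-B)^2+B^2\ge n/(n+1)$. □

### 3.2 The hidden support cannot be estimated

It remains to show that no rule can correlate with $\phi_S$ below the threshold. We use a truncated second moment argument, as in [15–17]. The following estimate gives the required dependence on the overlap of two supports.

**Lemma 3.2.** *Let $(X_t,X_t')$, $t\le m$, be independent pairs of jointly Gaussian standard normal variables with correlation $\omega\in[0,1]$. For $\rho'>1$ and $\Delta\ge0$,*
$$\mathbb P\Big\{\sum_{t\le m}(X_t^2+X_t'^2)\le\frac{2m}{\rho'}+2\Delta\Big\}\le\exp\Big(-\frac{2-\omega}2\,mI_1(\rho')+\rho'\Delta\Big).$$

*Proof.* Put $h=\rho'-1$ and $c=(2-\omega)h/2$. We have
$$\mathbb E\,e^{-c(X_1^2+X_1'^2)/2}=\big(1+2c+(1-\omega^2)c^2\big)^{-1/2}.$$
Since $(1+\omega)(2-\omega)\ge2$,
$$1+2c+(1-\omega^2)c^2\ge1+(2-\omega)h+\tfrac12(2-\omega)(1-\omega)h^2\ge(1+h)^{2-\omega}.$$
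The last step follows from Taylor's formula, because the second derivative of $(1+h)^{2-\omega}$ is nonincreasing in $h$. By Markov's inequality, the probability is at most
$$\exp\Big(\frac{cm}{\rho'}+c\Delta-\frac{2-\omega}2\,m\log\rho'\Big).$$
This gives the claim, since $h/\rho'=1-1/\rho'$ and $c\le\rho'$. □

**Lemma 3.3.** *Fix $\eta\in(0,1)$, let $n/s\to\infty$, and let $T=\lfloor2(1-\eta)s\log q/I_\alpha(\rho')\rfloor$. Choose a transversal $S$ uniformly, and draw $T$ observations from $P_S$. Then $\gamma_S(\hat x)\to0$ in probability for every sequence of rules.*

*Proof.* Here $T$ is of order $s\log q$, so $s=o(T)$.

(1) *Reduction.* Reveal all the $y_t$, $f_t$ and $\zeta_t$ to the rule. Condition on the $y_t$, on $\mathbf f=(f_1,\dots,f_T)$ and on the internal randomness of the rule. These are independent of $S$. We may assume $\|\mathbf f\|^2\le T+T^{2/3}$, which holds with high probability. The estimates below are uniform under this condition.

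Apply to the $T$ observations of $\zeta$ an orthogonal transformation of $\mathbb R^T$ sending $\mathbf f$ to $(\|\mathbf f\|,0,\dots,0)$. Given $S$, we obtain independent vectors
$$z_1\sim N(b\|\mathbf f\|\phi_S,\Sigma_S),\qquad z_2,\dots,z_T\sim N(0,\Sigma_S).$$
The density of $z_1$ is at most $1/\sigma$ times that of $N(b\|\mathbf f\|\phi_S,\mathrm{Id})$. It therefore suffices to prove the lemma when $z_1$ has the latter law.

Put $a=b\|\mathbf f\|/\sqrt s$, so that $a=O(\sqrt{\log q})$. Let $\mathbb Q$ be the law under which all entries of all the $z_t$ are independent standard normals. The likelihood ratio with respect to $\mathbb Q$ is
$$L_S=\Big(\prod_{i\in S}\ell_i\Big)\cdot\sigma^{-(T-1)}e^{-(\rho'-1)U_S/2},$$
where
$$\ell_i=e^{az_{1i}-a^2/2},\qquad U_S=\sum_{t\ge2}\langle z_t,\phi_S\rangle^2.$$

(2) *Truncated second moment.* Let $E_S$ be the event
$$\sum_{i\in S}|z_{1i}-a|\le s(\log q)^{1/4},\qquad |U_S-\sigma^2(T-1)|\le T^{2/3}.$$
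When $S$ is the hidden transversal, $E_S$ has probability $1-o(1)$ by the Markov and Chebyshev inequalities. On $E_S$, the second factor of $L_S$ equals $\exp(TI_1(\rho')/2+o(T))$.

Let $S'$ be a transversal with $|S\cap S'|=\omega s$. On $E_S$,
$$\prod_{i\in S\cap S'}\ell_i\le\exp\big(\omega sa^2/2+as(\log q)^{1/4}\big)\le\exp\big(\omega b^2T/2+o(T)\big).$$
The remaining factors $\ell_i$ in $L_SL_{S'}$ form the product over $S\cup S'$. Under $\mathbb Q$, this product has mean one and is independent of $(U_S,U_{S'})$.

Since $\langle\phi_S,\phi_{S'}\rangle=\omega$, Lemma 3.2 bounds the $\mathbb Q$-probability that $U_S$ and $U_{S'}$ both meet their conditions by $\exp(-(2-\omega)TI_1(\rho')/2+o(T))$. Multiplying these bounds and using (3.1), we obtain, uniformly in $S$ and $S'$,
$$\mathbb E_{\mathbb Q}\big[L_SL_{S'}\mathbf 1_{E_S\cap E_{S'}}\big]\le\exp\big(\omega TI_\alpha(\rho')/2+o(T)\big)\le q^{(1-\eta)|S\cap S'|}\,e^{o(T)}. \tag{3.2}$$

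(3) *Posterior overlap.* Let $S$ be the hidden transversal, and let $S'$ be a conditionally independent draw from its posterior distribution. Put $\bar L=q^{-s}\sum_SL_S$. With respect to counting measure and $\mathbb Q$, the joint density of $S$, $S'$ and the data is $q^{-2s}L_SL_{S'}/\bar L$.

The data have density $\bar L$, so $\mathbb P\{\bar L<1/T\}\le1/T$. By symmetry, $E_{S'}$ has the same probability as $E_S$. Among all pairs of transversals, the fraction with overlap $j$ is at most $\binom sjq^{-j}$. Thus (3.2) gives, for every fixed $\varepsilon>0$,
$$\mathbb P\{|S\cap S'|\ge\varepsilon s\}\le o(1)+Te^{o(T)}\sum_{j\ge\varepsilon s}\binom sjq^{-\eta j}\le o(1)+2^sq^{-\eta\varepsilon s}e^{o(T)}\to0.$$

Let $\pi_i$ be the posterior probability that $i\in S$. Then $\mathbb E\|\pi\|^2=\mathbb E|S\cap S'|=o(s)$. By the Cauchy–Schwarz inequality, the posterior mean of $\gamma_S(\hat x)$ is at most $\|\pi\|/\sqrt s$. Hence $\mathbb E\,\gamma_S(\hat x)\to0$. □

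### 3.3 The sharp threshold

In practice an index is a portfolio of its constituents. The next lemma allows us to impose this on the hard markets.

**Lemma 3.4.** *Consider a finite family of centered Gaussian laws and some disjoint groups of assets. Add $M(w_i-\bar w_G)$ to the return of each asset $i$ in each group $G$. Here the $w_i$ are new independent standard normals, and $\bar w_G$ is their average over $G$. Let $F_M$ be the new error. Obtain $x'$ from $x$ by setting to zero the entries in every group not contained in $\mathrm{Supp}(x)$. If $M$ is large enough, then $F(x')\le(1+1/n)F_M(x)$ for all $x$ and all laws in the family.*

*Proof.* Suppose that $x$ vanishes at some point of $G$. Then $(\sum_Gx_i)^2\le(|G|-1)\sum_Gx_i^2$, so the noise of this group contributes variance at least $M^2\sum_Gx_i^2/n$. Hence
$$F_M(x)\ge F(x)+M^2\|x-x'\|^2/n.$$
Let $H^2$ bound the eigenvalues of the covariance matrix of $r$ over the family. Then $\sqrt{F(x')}\le\sqrt{F(x)}+H\|x-x'\|$. The Cauchy–Schwarz inequality gives $F(x')\le(1+nH^2/M^2)F_M(x)$. □

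**Theorem 3.5.** *Fix $\rho>1$ and $\alpha\in[1,\infty]$. In the Gaussian model of Section 1.1, suppose that $n/s\to\infty$, $K\le\alpha s$ and $\limsup T/T^*_\alpha(\rho)<1$. Then every sequence of rules with $\|\hat x\|_0\le K$ fails at ratio $\rho$. If $K<n/2$, this remains true when only laws with $y=\frac1n\sum_ir_i$ are allowed.*

*Proof.* Since $\log q\sim\log(n/s)$, we can choose $\rho'>\rho$ and $\eta>0$ so that $T$ is eventually at most the sample size in Lemma 3.3. A rule may ignore additional observations, so that lemma applies.

For a uniformly chosen $S$, Lemmas 3.1 and 3.3 give $F(\hat x)\ge1-o(1)$ with probability tending to one. On the other hand, $\rho F^*\le\rho/\rho'<1$. Some $S$ has a failure probability at least as large as the average. This proves the first claim.

For the second claim, let $G$ consist of the last $n-sq$ assets, so that $|G|\ge n/2>K$. Give each of them the return $(ny-\sum_{i\le sq}r_i)/|G|$, and then apply Lemma 3.4 to the single group $G$. The index is now the average of all $n$ returns, and $F^*\le1/\rho'$ still holds.

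The new data can be simulated from the old data without knowing $S$. No output can hold all the assets of $G$. Deleting its entries in $G$ therefore gives a rule for the old market, with error at most $1+1/n$ times as large. The preceding argument applies to that rule. □

**Corollary 3.6.** *In the Gaussian model of Section 1.1, fix $\rho>1$ and $\varepsilon\in(0,1)$, and let $n/s\to\infty$. Suppose either that $K=ps$ for a fixed integer $p\ge1$, or that $K/s\to\infty$, in which case put $p=\infty$.*

*(1) If $T\ge(1+\varepsilon)T_p^*(\rho)$, some sequence of rules with values in $\Omega_K$ attains ratio $\rho$.*

*(2) If $T\le(1-\varepsilon)T_p^*(\rho)$, every such sequence fails at ratio $\rho$.*

*Proof.* Apply Theorems 2.4 and 3.5. For (1) with $p=\infty$, run EWA-$p'$ with a fixed integer $p'$ so large that $(1+\varepsilon)I_{p'}(\rho)>\log\rho$. □

**Remarks**

(i) Suppose that $2s\log(n/s)/T\to c\in(0,\infty)$. The infimum of the ratios attainable with $ps$ assets is the solution $\rho>1$ of $I_p(\rho)=c$. It lies between $e^c$ and $e^{c+1/p}$. Thus even an unlimited number of additional assets improves the worst-case ratio by less than a factor $e$.

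(ii) For a fixed non-integer ratio $\alpha=K/s>1$, the two theorems give the lower bound $T^*_\alpha(\rho)$ and the upper bound $T^*_{\lfloor\alpha\rfloor}(\rho)$.

(iii) The integrality of $p$ cannot be dropped from Corollary 3.6. Fix $s$ and $K$ with $s<K<2s$. Take the hard markets for sparsity one and $\alpha=1$ on $\lfloor n/s\rfloor$ assets. Replace each asset by a group of $s$ copies, give any remaining assets zero return, and apply Lemma 3.4. An output holds at most one complete group, so it yields a one-asset rule for the original market. Hence $(2-o(1))\log n/I_1(\rho)$ observations are necessary. This exceeds $T^*_{K/s}(\rho)$ for $\rho$ near one, because $I_1(\rho)\sim(\rho-1)^2/2$ while $I_{K/s}(\rho)\sim(1-s/K)(\rho-1)$.

## 4 Application in index tracking

In this section, $C$ is the set (1.2). The usual way to build a $K$-asset portfolio is to solve
$$\min_{x\in\Omega_K}F_T(x). \tag{4.1}$$
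This is the model to which APGT is applied in [1]. We determine how much data its exact solution needs.

### 4.1 The threshold of the in-sample optimum

**Theorem 4.1.** *In the Gaussian model of Section 1.1, fix $\rho>1$, and suppose that $K\ge s$, $n/K\to\infty$ and $T/K\to\infty$. Let $\hat x$ be any global minimizer of (4.1), and put*
$$T^{\rm in}=\frac{2K\log(n/K)}{\log\rho-1+1/\rho}.$$

*(1) If $\liminf T/T^{\rm in}>1$, then $\hat x$ attains ratio $\rho$.*

*(2) If $\limsup T/T^{\rm in}<1$, then $\hat x$ fails at ratio $\rho$.*

*Proof.* (1) Choose $1<\rho_1<\rho_2<\rho$ so that the hypothesis still holds with $\rho_1$ in place of $\rho$. Put $H=3+\sqrt{I_1(\rho_1)}$, and fix $\varepsilon\in(0,1)$ with $\rho_1^{-1/2}-\varepsilon H\ge\rho_2^{-1/2}$.

For a support of size $K$, the residuals lie in a Gaussian space of dimension $d\le K+1$. In an orthonormal basis of this space, the observations form a $T\times d$ standard Gaussian matrix $\Gamma$. Take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^{K+1}=e^{o(T)}$ points. By (G1) and (G3), except with probability $\exp(-TI_1(\rho_1)/2+o(T))$, the operator norm of $\Gamma$ is at most $H\sqrt T$ and $\|\Gamma z\|^2\ge T/\rho_1$ on the net. In that case $\|\Gamma z\|^2\ge T/\rho_2$ on the whole sphere.

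There are at most $(en/K)^K$ supports. So, with high probability, $F\le\rho_2F_T$ on $\Omega_K$. If $x^*\in\Omega_s$ attains $F^*$, then with high probability
$$F(\hat x)\le\rho_2F_T(\hat x)\le\rho_2F_T(x^*)\le\rho F^*.$$

(2) Let $q=\lfloor(n-s)/K\rfloor$. Choose $\rho<\rho_1<\rho_2$ such that eventually $TI_1(\rho_2)\le2K\log q$. Form $K$ blocks of $q$ assets, and call the remaining assets *safe*. There are at least $s$ safe assets. With independent standard normals $y,\xi,\zeta_i,w_l$, put
$$r_i=y-\xi\quad(i\text{ safe}),\qquad r_i=y-\sqrt{K\rho_1}\,\zeta_i-M(w_l-\bar w)\quad(i\text{ in block }l),$$
where $\bar w$ is the average of $w_1,\dots,w_K$. Then $F^*\le1$.

For $x\in\Omega_K$, let $B_l$ be its weight in block $l$, and let $B=\sum_lB_l$. If $B=1$, then $F(x)\ge K\rho_1\|x\|^2\ge\rho_1$. It therefore suffices to show that, with high probability, every minimizer has $B=1$.

First consider portfolios with $B<1$. Such a portfolio holds a safe asset, so one block is empty. Hence the vector $d=(B_l-B/K)_l$ has norm at least $B/K$. Let $\Xi$, $Z$ and $\Gamma$ collect the $T$ observations of $\xi$, $\zeta$ and $w$. The in-sample residual vector has the form
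$$\Xi+\Delta+M\Gamma d,\qquad \|\Delta\|\le BH',$$
where $H'$ is $\|\Xi\|$ plus $\sqrt{K\rho_1}$ times the largest column norm of $Z$.

If $BH'\le1$, the norm of this vector is at least $\mathrm{dist}(\Xi,\mathrm{range}\,\Gamma)-1$, and the squared distance has law $\chi^2_{T-K}$. If $BH'>1$, its norm is at least $M\sigma_{\min}(\Gamma)/(KH')-2H'$. Almost surely $\sigma_{\min}(\Gamma)>0$, and neither $\Gamma$ nor $H'$ depends on $M$. For each problem size, we can therefore choose $M$ so that the latter bound exceeds $\sqrt T$ with probability at least $1-1/T$. Thus, with high probability,
$$F_T(x)\ge1-o(1)\quad\text{for all }x\in\Omega_K\text{ with }B<1. \tag{4.2}$$

Next consider the equally weighted portfolio on a transversal $S$ of the $K$ blocks. It lies in $\Omega_K$. Its in-sample error is $\rho_1\|Z\phi_S\|^2/T$, where $\phi_S$ is the indicator of $S$ divided by $\sqrt K$. Let $X$ count the transversals with $\|Z\phi_S\|^2\le T/\rho_2$. By (G3) and Lemma 3.2,
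$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le e^{o(T)}\sum_{j=0}^K\binom Kjq^{-j}\exp\Big(\frac{jTI_1(\rho_2)}{2K}\Big)\le2^Ke^{o(T)}=e^{o(T)}.$$
Hence $\mathbb P\{X>0\}\ge e^{-o(T)}$.

The function $Z\mapsto\min_S\|Z\phi_S\|$ is $1$-Lipschitz. By (G2), its mean is therefore at most $\sqrt{T/\rho_2}+o(\sqrt T)$. Applying (G2) again, we find that with high probability some transversal has in-sample error at most $\rho_1/\rho_2+o(1)$. Since $\rho_1/\rho_2<1$, comparison with (4.2) completes the proof. □

### 4.2 Comparison of the thresholds

For $K=ps$ with $p$ fixed, we have $T^{\rm in}\sim pT_1^*(\rho)$. Thus (4.1) is optimal to first order when $p=1$. When $p\ge2$, it needs $pI_p(\rho)/I_1(\rho)>p$ times the optimal sample size, and this factor is unbounded as $\rho\downarrow1$. Table 1 evaluates the formulas.

**Table 1** Limiting worst-case thresholds divided by $s\log(n/s)$.

| $\rho$ | Optimal, $K=s$ | Optimal, $K=2s$ | Optimal, $K=3s$ | Optimal, $K/s\to\infty$ | Model (4.1), $K=2s$ |
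|---|---|---|---|---|---|
| 1.1 | 454 | 40.1 | 30.8 | 21.0 | 909 |
| 1.5 | 27.7 | 8.38 | 6.79 | 4.93 | 55.5 |
| 2 | 10.4 | 4.51 | 3.80 | 2.89 | 20.7 |
| 4 | 3.14 | 1.98 | 1.76 | 1.44 | 6.29 |

For example, take the goal of coming within 10% of the best $s$-asset error. Doubling the number of assets divides the required history by about 11 under EWA-2, and doubles it under (4.1).

## 5 Concluding remarks

In this paper we have found the sharp worst-case sample threshold for constrained $l_0$ problems with independent centered Gaussian observations. The result holds for a fixed error ratio, for $n/s\to\infty$, and for a cardinality limit that is a fixed integer multiple of $s$ or is much larger than $s$. It needs no restricted isometry, condition number or correct specification. We have also shown that the exact solution of the standard index tracking model attains the threshold with $s$ assets, but misses it with $ps$ assets for every fixed integer $p\ge2$.

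Three questions remain open here. The first is the exact threshold for non-integer ratios $K/s$. The second is the threshold for non-Gaussian or dependent returns. The third is how much more data is needed by polynomial-time methods, since EWA-$p$ enumerates all supports of size $s$.
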